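# How Much Error Can Trial & Error Collusion Bear?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firms that learn by trial & error repeat a quantity change if it raised their profit and undo it otherwise. Huck, Normann and Oechssler showed that such firms collude in a Cournot duopoly as mistakes vanish. This note keeps the error rate $\varepsilon<1/2$ fixed and lets the step size become small. There are $n$ firms with convex costs, demand is not too convex, and the Cournot equilibrium is interior. The collusive outcome is locally stable if $(1-\varepsilon)^n+\varepsilon^n>1/2$, and it is abandoned if the reverse inequality holds. Convergence is global when $\varepsilon$ is below a positive bound that does not shrink with the step size. With equal steps and equal marginal costs at zero output, two firms collude at every error rate. Three such firms collude for $\varepsilon<(3-\sqrt3)/6$ and converge to the Cournot–Nash equilibrium for $\varepsilon>(3-\sqrt3)/6$.

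JEL classification numbers: C72, C73, L13.

## 1 Introduction

This note is about a rule of thumb that needs no knowledge of demand, costs or rivals. A firm changes its output by one small step and looks at its profit. After a gain it steps the same way again, and after a loss it turns around. With probability $\varepsilon$ it makes a mistake and goes the other way.

Huck, Normann and Oechssler (1998), henceforth HNO, prove that this rule leads Cournot duopolists with equal step sizes to a collusive, that is, Pareto efficient, outcome. They take the limit $\varepsilon\to0$ on a fixed grid, so that firms can complete their whole adjustment between two mistakes. Larger markets and unequal steps are treated by simulation.

We ask what happens when mistakes do not vanish. The answer turns on the probability that either no firm or every firm errs,

$$a(\varepsilon)=(1-\varepsilon)^n+\varepsilon^n .$$

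Under $n$-firm versions of HNO's assumptions, collusion is locally stable if $a(\varepsilon)>1/2$ and breaks down if $a(\varepsilon)<1/2$. This threshold does not depend on demand, costs or relative step sizes. For small fixed $\varepsilon$ we prove global convergence with any number of firms. Up to a convention on exact ties, HNO's theorem is the case of two firms, equal steps and $\varepsilon\to0$.

For two or three firms with equal steps and equal marginal costs at zero output, we find the global outcome at every error rate except the critical one. For four or more firms we do not settle whether *global* convergence extends all the way to the threshold.

The rule is studied further in the published version of HNO (Huck, Normann and Oechssler, 2004a) and in their papers on dilemma games (2003, 2005). Our comparisons refer to the 1998 text. Laslier and Walliser (2015) analyze the rule in two-player games under the name of stubborn learning. Izquierdo and Izquierdo (2015) find that collusion is sensitive to a different kind of noise, namely independent shocks to payoffs. We know of no earlier theorem that locates the long-run outcome at a non-vanishing error rate.

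Several ideas are borrowed. Improvement frontiers and the role of aligned moves are due to HNO. With equal steps the collusive outcome is an additive Kantian equilibrium (Roemer, 2015), and we adapt Roemer's efficiency argument. We also use fluid limits with a piecewise smooth Lyapunov function (Dai, 1995; Dai and Weiss, 1996), exponential drift bounds (Hajek, 1982), and a comparison of entry and exit costs in the spirit of Ellison (2000).

Section 2 sets up the model and proves the main theorem. Section 3 treats two and three firms, and Section 4 relates the threshold to experiments.

## 2 Learning with persistent mistakes

There are $n\ge2$ firms with profits $\Pi_i(\mathbf q)=p(Q)q_i-C_i(q_i)$, where $Q=\sum_i q_i$. Firm $i$ uses the grid $\{0,\delta w_i,2\delta w_i,\dots\}\cap[0,K]$. The weights $w_i>0$ are fixed and $\delta>0$ is small. Put $W=\sum_i w_i$ and $\underline w=\min_i w_i$. We assume throughout:

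- **A1.** $p$ is $C^2$ on $[0,nK]$, with $p'<0$ and $p'+(W/\underline w)\,Qp''<0$.
- **A2.** $C_i$ is $C^2$, increasing and convex, and $p(\bar Q_i)=C_i'(0)$ for some $\bar Q_i\in(0,K)$.
- **A3.** There is a Cournot–Nash equilibrium $\mathbf q^N$ in which all firms produce.

The curvature condition in A1 holds whenever demand is concave. For two firms with equal steps it is HNO's condition, and A3 follows from their assumption against monopolization.

Write $q_i^t=q_i^{t-1}+\delta w_is_i^t$, where $s_i^t\in\{-1,0,1\}$ is the *move* of firm $i$. A firm that has moved forms the *intention*

$$u_i^{t+1}=s_i^t\cdot\operatorname{sign}\big(\Pi_i(\mathbf q^t)-\Pi_i(\mathbf q^{t-1})\big),$$

and it picks $\pm1$ by a fair coin if its profit is unchanged. A firm that has rested draws its intention from a fixed lottery giving each of $-1,0,1$ probability at least $\pi>0$. Each intention is reversed with probability $\varepsilon\in(0,1/2)$ and then carried out, unless the step would leave the grid. All draws are independent. We write $\rho=1-2\varepsilon$ and $a=a(\varepsilon)$.

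HNO also allow a pause after an exact tie in profits. On a given grid such ties disappear after an arbitrarily small shift of marginal costs, and the two rules then agree.

The pairs $(\mathbf q^t,\mathbf s^t)$ form a finite Markov chain. We drop the transient states in which a firm rests away from the ends of its grid. The state in which all firms rest at zero can be reached from everywhere, so there is a unique stationary distribution $\mu$.

Below, $c$ and $B$ denote positive constants that may change from line to line and never depend on $\delta$. We say that the process *converges to $\hat{\mathbf q}$ at error rate $\varepsilon$* if, for all small $\delta$,

$$\mu\big(\|\mathbf q-\hat{\mathbf q}\|>r\delta\big)\le Be^{-cr}\qquad\text{for all }r\ge0 .$$

In particular, the long-run mean distance from $\hat{\mathbf q}$ is then $O(\delta)$.

Finally, define

$$D_i^k(x,y)=w_i\,[p(y)-C_i'(x)]+k\,x\,p'(y).$$

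This is the marginal profit of firm $i$ at own output $x$ and total output $y$, when these grow at rates $w_i$ and $k$. It is nonincreasing in $k$. The *collusive outcome* $\mathbf q^*$, with total output $Q^*$, is defined by

$$D_i^W(q_i^*,Q^*)=0\qquad\text{for all }i. \tag{1}$$

**Theorem 1.** *Under A1–A3, system (1) has a unique solution. It is Pareto efficient, and it maximizes joint profits if costs and step sizes are identical. The following statements hold for all small $\delta$.*

*(a) If $a(\varepsilon)>1/2$, then $\mathbf q^*$ is locally stable. It has a neighborhood, independent of $\delta$, such that from every initial state in it*

$$\Pr\big(\|\mathbf q^t-\mathbf q^*\|>r\delta\big)\le Be^{-cr}\qquad\text{for all } r\ge0\text{ and } B/\delta\le t\le e^{c/\delta}.$$

*(b) If $a(\varepsilon)<1/2$, then $\mathbf q^*$ is abandoned. It has a neighborhood $U$, independent of $\delta$, such that from every initial state $\Pr(\mathbf q^t\in U)\le Be^{-c/\delta}$ for all $t\ge B/\delta$. Hence also $\mu(U)\le Be^{-c/\delta}$.*

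*(c) There are $\varepsilon_0,\delta_0,c,B>0$ such that for all $\varepsilon\le\varepsilon_0$, $\delta\le\delta_0$ and $r\ge0$,*

$$\mu\big(\|\mathbf q-\mathbf q^*\|>r\delta\big)\le B\,\varepsilon^{\,c(r-B)} .$$

*Thus the process converges to $\mathbf q^*$ at every error rate $\varepsilon\le\varepsilon_0$.*

**Proof.** *Step 1: Improvement frontiers.* Let $0<k\le W$. By A1 and A2, both partial derivatives of $D_i^k$ are negative and bounded away from zero on $0\le x\le y$. The zero set is therefore a $C^1$ curve $y=\psi_i^k(x)$ with negative slope, running from $(0,\bar Q_i)$ to the line $y=x$. Continue $\psi_i^k$ to the right along its tangent. Then, for $x\le y$,

$$D_i^k(x,y)\text{ has the sign of }\psi_i^k(x)-y,\qquad |D_i^k(x,y)|\ge c\,|\psi_i^k(x)-y|. \tag{2}$$

We abbreviate $\psi_i=\psi_i^W$.

We will need the collusive outcome $\mathbf q^J$ of every nonempty set $J$ of firms when the others produce nothing. Let $W_J=\sum_{i\in J}w_i$. Let $\varphi_i$ be the inverse of $\psi_i^{W_J}$, with $\varphi_i(y)=0$ for $y\ge\bar Q_i$. The equation $y=\sum_{i\in J}\varphi_i(y)$ has a unique root $Q^J$, and we put $q_i^J=\varphi_i(Q^J)$.

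If $Q^J>Q^N$, then some $i\in J$ has $q_i^J>q_i^N$. This gives the contradiction

$$0=D_i^{W_J}(q_i^J,Q^J)\le D_i^{w_i}(q_i^J,Q^J)<D_i^{w_i}(q_i^N,Q^N)=0 .$$

Since $Q^N=\psi_i^{w_i}(q_i^N)<\bar Q_i$, we conclude that

$$Q^J\le Q^N<\min_i\bar Q_i. \tag{3}$$

So all firms in $J$ produce at $\mathbf q^J$. Taking $J$ to be the set of all firms gives the unique solution of (1).

For efficiency, take $\mathbf q\ne\mathbf q^*$ and let firm $i$ attain $r=\min_j(q_j-q_j^*)/w_j$. If $r=0$, then $q_i=q_i^*$ and $Q>Q^*$, so $i$ is worse off. Otherwise, for $t$ between $0$ and $r$, put

$$x(t)=q_i^*+tw_i,\qquad y(t)=\max\{Q^*+tW,\,x(t)\},\qquad \Phi(t)=x\,p(y)-C_i(x).$$

Since $Q\ge y(r)$, we have $\Pi_i(\mathbf q)\le\Phi(r)$. For $t>0$, $\Phi'=D_i^W(x,y)<0$. For $t<0$, $\Phi'$ equals $D_i^W(x,y)$ or $D_i^{w_i}(x,y)$, and both are positive. Hence $\Pi_i(\mathbf q)<\Phi(0)=\Pi_i(\mathbf q^*)$.

With identical firms, $\mathbf q^*$ is symmetric and (1) reads $p+Qp'=C'(Q/n)$. This is the first-order condition for joint profit, which is concave.

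*Step 2: Intentions.* Let $S=\sum_jw_js_j$. For a firm that has just moved, Taylor's formula gives

$$s_i\,\Delta\Pi_i=\delta\,D_i^{\,s_iS}(q_i,Q)+O(\delta^2), \tag{4}$$

and its intention is the sign of this expression. Call a vector *aligned* if it equals $\pm(1,\dots,1)$. Always $s_iS\le W$, with equality for aligned moves. If all firms move but are not aligned, then $s_iS\le W-2\underline w$.

By (2) and (4), there is a constant $B_0$ such that a firm that has just moved obeys three rules.

- **R1.** If $\psi_i(q_i)>Q+B_0\delta$, it intends to go up.
- **R2.** If $\psi_i(q_i)<Q-B_0\delta$ and the move was aligned, it intends to go down.
- **R3.** If $D_i^{W-2\underline w}(q_i,Q)>B_0\delta$, all firms moved, and the move was not aligned, it intends to go up.

Away from the ends of the grids, let $P(\mathbf s|\mathbf u)$ be the probability that intentions $\mathbf u$ produce the move $\mathbf s$. If the two vectors differ in $j$ places, then by convexity in $j$,

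$$P(\mathbf s|\mathbf u)+P(-\mathbf s|\mathbf u)=\varepsilon^j(1-\varepsilon)^{n-j}+\varepsilon^{n-j}(1-\varepsilon)^j\le a, \tag{5}$$

with equality when $\mathbf s=\pm\mathbf u$.

*Step 3: A Lyapunov function.* Put $F_0=Q$ and $F_i=\psi_i(q_i)$, and let

$$V(\mathbf q)=\max\{F_0,F_1,\dots,F_n\}.$$

If $V<Q^*$, then $q_i>q_i^*$ for all $i$, so $Q>Q^*$, which is impossible. Hence $V\ge Q^*$. Moreover, $q_i\ge q_i^*-B(V-Q^*)$ for all $i$, and $\sum_i(q_i-q_i^*)\le V-Q^*$. Since $V$ is Lipschitz, it follows that

$$c\,\|\mathbf q-\mathbf q^*\|\le V(\mathbf q)-Q^*\le B\,\|\mathbf q-\mathbf q^*\|. \tag{6}$$

At $\mathbf q^*$ we have $D_i^{W-2\underline w}=2\underline w\,q_i^*|p'|>0$. Fix $\eta>0$ so small that $\mathcal U=\{V\le Q^*+\eta\}$ lies in $(0,K)^n$ and all $D_i^{W-2\underline w}$ are positive on $\mathcal U$.

Call an interior path of $T$ periods *regular* if

$$\Big|\sum_{r\le t}\big(\mathbf 1\{\mathbf s^r=\mathbf s\}-P(\mathbf s|\mathbf u^r)\big)\Big|\le T^{2/3}\qquad\text{for all }\mathbf s\text{ and all }t\le T.$$

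These sums are martingales. By Kolmogorov's inequality, a path is regular with probability $1-O(T^{-1/3})$. A path without mistakes is regular for $\varepsilon=0$.

We consider two settings, each with a compact set $\mathcal K$ of starting points.

- **(I)** $\mathcal K=\mathcal U$ and $a>1/2$. Here $\varepsilon=0$ is allowed.
- **(II)** $\mathcal K$ is any compact subset of $(0,K)^n$ and $\varepsilon=0$. Intentions are *overridden* and set to $(-1,\dots,-1)$ whenever $Q>\max_i\psi_i(q_i)+L\delta$, for a fixed $L>B_0$.

**Lemma 1.** *In either setting there is $c_1>0$ with the following property. For all large $T$ and all $\delta\le T^{-2}$, every regular path of $T$ periods that starts in $\mathcal K$ with $V\ge Q^*+T^2\delta$ lowers $V$ by at least $c_1T\delta$. In setting (II), $c_1$ does not depend on $\mathcal K$ or $L$.*

To prove this, take any sequence of such paths with $T\to\infty$. Then $T\delta\to0$. By the Arzelà–Ascoli theorem, we can pass to a subsequence along which $\mathbf q^0\to\bar{\mathbf q}\in\mathcal K$ and, uniformly in $\tau\in[0,1]$,

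$$\frac{q_i^{\lfloor\tau T\rfloor}-q_i^0}{T\delta}\to d_i(\tau),\qquad \frac{F_j(\mathbf q^{\lfloor\tau T\rfloor})-V(\mathbf q^0)}{T\delta}\to g_j(\tau).$$

Each $g_j$ is Lipschitz or identically $-\infty$. Let $v=\max_jg_j$, so that $v(0)=0$. It suffices to show that $v'\le-2c_1$ almost everywhere, with $c_1$ independent of the sequence.

Not all $g_j$ are finite. Otherwise $\psi_i(q_i^0)\ge Q^*-O(T\delta)$ for all $i$, so that $q_i^0\le q_i^*+O(T\delta)$. Then $V(\mathbf q^0)\le Q^0+O(T\delta)\le Q^*+O(T\delta)$, contrary to the hypothesis.

For each of the finitely many events considered below, count its occurrences up to period $\tau T$ and divide by $T$. We may assume that these functions converge too, and we call the derivative of the limit the *frequency* of the event. Fix $\tau\in(0,1)$ at which all finite limits, including $v$, are differentiable.

Let $\nu(\mathbf u)$ be the frequency of the intention vector $\mathbf u$, let $f_i$ be that of $u_i=-1$, and let $\alpha$ be that of aligned moves. By regularity, the move $\mathbf s$ has frequency $\sum_{\mathbf u}\nu(\mathbf u)P(\mathbf s|\mathbf u)$. Hence

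$$d_i'=\rho\,w_i(1-2f_i),\qquad \alpha\ge a\cdot\nu(\mathbf u\text{ is aligned}). \tag{7}$$

Call the index $j$ *active* if $g_j(\tau)=v(\tau)$. Then $v-g_j$ has a minimum at $\tau$, so $v'=g_j'$. This means $v'=\sum_id_i'$ if $0$ is active, and $v'=\psi_i'(\bar q_i)\,d_i'$ if firm $i$ is active. There are three cases.

*Case 1: index $0$ is not active.* For an active firm $i$, the gap $\psi_i(q_i)-Q$ is at least of order $T\delta$ at times near $\tau$. So R1 applies and there is no override. Thus $f_i=0$ and $v'=\rho w_i\psi_i'(\bar q_i)\le-c$.

*Case 2: only index $0$ is active.* In (I), R2 and R3 apply to all firms. They all intend to go down after an aligned move, and up after any other move. Intentions are therefore always aligned, so $f_i=\alpha=a$ and

$$v'=\rho W(1-2a)<0 .$$

In (II) the override is always in force, and $v'=-W$.

*Case 3: index $0$ and some firm are active.* Some other firm must be inactive. Let $E$ be the event that the last move was aligned or the override is in force, and let $f_E\ge\alpha$ be its frequency.

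On $E$, every inactive firm intends to go down, by R2 or by the override. Off $E$, every active firm intends to go up by R3, because $D_i^W=0$ at $\bar{\mathbf q}$ and $\bar q_i>0$. So at times near $\tau$,

$$\{u_i=-1\}\subseteq E\subseteq\{u_j=-1\}\qquad\text{for active }i\text{ and inactive }j. \tag{8}$$

Suppose that $v'\ge-\kappa$ for some $\kappa>0$. Each active firm has $d_i'=v'/\psi_i'\le B\kappa$, and so $f_i\ge\frac12-B\kappa$. By (8) this bound extends to the inactive firms, whence $d_j'\le B\kappa$ for all firms. But the $d_j'$ sum to $v'\ge-\kappa$. So they are all $O(\kappa)$, and all $f_j$, as well as $f_E$, equal $\frac12+O(\kappa)$.

By (8), each event $\{u_j=-1\}$ then differs from $E$ with frequency $O(\kappa)$. Thus intentions are aligned with frequency $1-O(\kappa)$, and (7) yields

$$\tfrac12+O(\kappa)=f_E\ge\alpha\ge a-O(\kappa).$$

Since $a>1/2$, this is false for a small $\kappa$ that depends only on $\varepsilon$, the weights and the bounds on the $\psi_i'$. Hence $v'<-\kappa$, and Lemma 1 is proved.

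*Step 4: Part (a).* Divide time into blocks of $T$ periods. Let $h=(V-Q^*)/\delta$, let $h_\ell$ be its value after $\ell$ blocks, and put $R=\eta/\delta$. Always $h\le B/\delta$. Within a block, $h$ changes by at most some $b=O(T)$.

By Lemma 1(I), for large fixed $T$ the expected change of $h$ over a block is at most $-c_1T/2$ whenever $T^2\le h_0\le R$. Increments are bounded, so there are $\lambda>0$ and $\beta<1$, independent of $\delta$, such that

$$\mathbb E\,e^{\lambda(h_1-h_0)}\le\beta\qquad\text{from every state with }T^2\le h_0\le R. \tag{9}$$

Put $G=e^{\lambda(T^2+b)}$. Then $\mathbb Ee^{\lambda h_1}\le\beta e^{\lambda h_0}+G$ whenever $h_0\le R$. Let $\sigma$ be the first $\ell$ with $h_\ell>R$. If $h_0\le R/4$, iteration gives

$$\Pr(\sigma\le\ell)\le(e^{\lambda R/4}+\ell G)\,e^{-\lambda R},\qquad \mathbb E\big[e^{\lambda h_\ell};\,\sigma>\ell\big]\le\beta^\ell e^{\lambda R/4}+\frac G{1-\beta}. \tag{10}$$

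For $B/\delta\le\ell\le e^{\lambda R/4}$ it follows that $\Pr(h_\ell>r)\le Be^{-3\lambda R/4}+Be^{-\lambda r}$. Since $h\le B/\delta$, this probability is at most $Be^{-cr}$. Together with (6), this proves (a).

*Step 5: Part (b).* If $a<1/2$, then $n\ge3$, and so $k=W-2\underline w>0$. Let

$$Y(\mathbf q)=\min_i\psi_i^k(q_i)-Q,\qquad Y^*=Y(\mathbf q^*)>0 .$$

Consider a block of $T$ periods that starts with $Y\ge Y^*/2$. For small $\delta$, we have $D_i^k\ge c$ for all $i$ throughout the block, and no firm is at the top of its grid.

A firm with output near zero also has $D_i^W\ge c/2$, so it intends to go up after every move. It follows a random walk with upward drift. The expected number of periods it spends at zero is therefore bounded independently of $T$.

When no firm is at zero, R3 shows that a firm can intend to go down only after an aligned move. By (5), such a move from an interior state has probability at most $a$. Consequently, for every $i$,

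$$\mathbb E\,[q_i^T-q_i^0]\ge\delta w_i\,\big(\rho(1-2a)T-B\big),$$

with $B$ independent of $T$. If firm $j$ attains the minimum in $Y(\mathbf q^0)$, then $Y(\mathbf q^T)\le\psi_j^k(q_j^T)-Q^T$. Expanding $\psi_j^k$ to first order shows that $Y$ falls in expectation by at least $cT\delta$, for large fixed $T$ and small $\delta$.

Let $\tilde h=\max\{Y-Y^*/2,0\}/\delta$. As in Step 4, there are $\lambda>0$ and $\beta<1$ with $\mathbb Ee^{\lambda\tilde h_1}\le\beta e^{\lambda\tilde h_0}+B$, now from every state. Thus $\mathbb Ee^{\lambda\tilde h_\ell}\le B$ for $\ell\ge B/\delta$. Markov's inequality gives (b) with $U=\{Y>3Y^*/4\}$.

*Step 6: From local to global.* We need two more lemmas.

**Lemma 2.** *Fix $T$, $\beta<1$, $H$ and $\lambda_0>0$. Suppose that (9) holds with some $\lambda\ge\lambda_0$. Suppose also that from every state, $h_\ell\le R/4$ occurs for some $\ell\le H/\delta$ with probability at least $e^{-\lambda R/8}$. Then for $\delta\le\delta_0$ and all $r\ge0$,*

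$$\mu(h>r)\le Be^{-c\lambda(r-B)},$$

*where $\delta_0$, $c$ and $B$ do not depend on $\lambda$.*

To see this, let $M=\lceil H/\delta\rceil\lceil e^{\lambda R/4}\rceil$. From any state, the chain misses $\{h\le R/4\}$ for $M$ blocks with probability at most $\exp(-e^{\lambda R/8})$. By (10) and the strong Markov property,

$$\Pr(h_M>R)\le\exp(-e^{\lambda R/8})+(e^{\lambda R/4}+MG)e^{-\lambda R}\le e^{-\lambda R/2}$$

for small $\delta$, uniformly in $\lambda\ge\lambda_0$. Hence $\mu(h>R)\le e^{-\lambda R/2}$.

Now let $\Lambda=e^{\lambda h/2}\,\mathbf 1\{h\le R\}$. By (9) and Jensen's inequality, from every state,

$$\mathbb E\Lambda_1\le\sqrt\beta\,\Lambda_0+\sqrt G+e^{\lambda R/2}\,\mathbf 1\{h_0>R\}.$$

Integrating against $\mu$ gives $\int\Lambda\,d\mu\le2\sqrt G/(1-\sqrt\beta)$. Therefore

$$\mu(h>r)\le Be^{-\lambda(r-T^2-b)/2}+e^{-\lambda R/2}.$$

Lemma 2 follows because $h\le B/\delta$.

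**Lemma 3.** *For every $\zeta>0$ there is $H$ such that, for small $\delta$, from every state some path of at most $H/\delta$ periods with at most $\zeta/\delta$ mistakes ends within $\zeta$ of $\mathbf q^*$.*

We prove this for every market $J$, with target $\mathbf q^J$, by induction on $|J|$. The firms outside $J$ rest at zero throughout, which requires no mistakes. Steps 2 and 3 apply to market $J$, with Lyapunov function $V_J$. It is enough to obtain $O(\zeta/\delta)$ mistakes and distance $O(\zeta)$ for all small $\zeta$. We use two operations.

The first is *steering*. With at most $n$ mistakes per period, firms can be moved at will, or held nearly still by alternating steps. So any profile at distance $O(\zeta)$ can be reached, up to $O(\delta)$, with $O(\zeta/\delta)$ mistakes.

The second is a *descent*. Starting in $\mathcal K=[\zeta,K-\zeta]^J$, follow setting (II) until, at the end of a block, either $V_J\le Q^J+\zeta$ or some $q_j<\zeta$. No output passes $K-\zeta$, since outputs rise only when $Q\le\max_i\bar Q_i+L\delta$. By Lemma 1, $V_J$ falls from block to block, and the descent lasts at most $B/\delta$ periods, with $B$ independent of $L$.

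Overrides have to be carried out by mistakes. After an override, however, R2 keeps all firms moving down without mistakes until $Q-\max_i\psi_i^{W_J}(q_i)\le B_0\delta$. This gap then needs at least $c(L-B_0)$ periods to exceed $L\delta$ again. So for large $L$, a descent uses at most $\zeta/\delta$ mistakes.

Now steer into $[2\zeta,K-2\zeta]^J$ and descend. If the descent ends with $V_J\le Q^J+\zeta$, we are done by (6). By R1 this always happens when $|J|=1$.

Suppose instead that it ends with $q_j<\zeta$. Steer firm $j$ to rest at zero, and use the induction hypothesis to bring the others within $\zeta$ of $\mathbf q^{J\setminus j}$. Then steer firm $j$ up to about $2\zeta$ and descend again.

At $\mathbf q^{J\setminus j}$ we have $D_i^{W_J}\le D_i^{W_{J\setminus j}}=0$ for $i\in J\setminus j$. So when the new descent begins, $Q$ and all $\psi_i^{W_J}(q_i)$ with $i\neq j$ are at most $Q^{J\setminus j}+O(\zeta)$. By (3), this is below $\psi_j^{W_J}(\zeta)=\bar Q_j-O(\zeta)$. Hence $V_J\le\psi_j^{W_J}(\zeta)$. If the new descent ends with $q_l<\zeta$, then

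$$\psi_l^{W_J}(\zeta)<V_J\le\psi_j^{W_J}(\zeta).$$

So when we repeat the procedure, no firm is removed twice. After at most $|J|$ removals a descent reaches the target. This proves Lemma 3.

*Step 7: Part (c).* Take $T$ and $c_1$ from Lemma 1(I) with $\varepsilon=0$, and put $\lambda=\ln(1/\varepsilon)/(2b)$. A block contains a mistake with probability at most $nT\varepsilon$. So for $T^2\le h_0\le R$,

$$\mathbb E\,e^{\lambda(h_1-h_0)}\le\varepsilon^{c_1T/(2b)}+nT\sqrt\varepsilon .$$

For small $\varepsilon$ this gives (9) with $\beta=1/2$.

Choose $\zeta\le\eta/(32b)$ so small that $V\le Q^*+\eta/5$ within distance $\zeta$ of $\mathbf q^*$. For small $\delta$, the path of Lemma 3 then leads to $h\le R/4$ at the next end of a block. Its probability is at least $\pi^{nH/\delta}\varepsilon^{\zeta/\delta}$.

The second factor is at least $e^{-\lambda R/16}$, by the choice of $\zeta$. So is the first once $\lambda\ge16nH\ln(1/\pi)/\eta$, which is a bound on $\varepsilon$ that does not involve $\delta$. Lemma 2 and (6) now give (c). ■

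**Remark 1.** *Letting $\varepsilon\to0$ in (c) shows that the limit distribution is supported within $O(\delta)$ of $\mathbf q^*$, which is HNO's notion of convergence. If all firms have the same constant marginal cost, (1) says that $Q^*$ is the monopoly output and $q_i^*=w_iQ^*/W$. Market shares are then proportional to step sizes, as HNO observed in their simulations.*

The threshold has a simple explanation. Suppose all firms produce slightly more than at $\mathbf q^*$. When they move together, each feels the full effect of the industry's move on the price and concludes that it should produce less. When they do not, the price responds too little, and each concludes that it should produce more. In both cases they agree on what to do next, so the next move is aligned with probability $a(\varepsilon)$. Output drifts back down exactly when aligned moves are in the majority.

For two firms $a(\varepsilon)>1/2$ always holds. For $n\ge3$ it holds exactly when $\varepsilon$ is below the root $\varepsilon_n\in(0,1/2)$ of $a(\varepsilon)=1/2$, and $n\varepsilon_n\to\ln2$.

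Table 1: **Critical error rates**

| Number of firms | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $\varepsilon_n$ in % | 21.1 | 15.9 | 12.9 | 10.9 | 9.4 | 8.3 | 7.4 | 6.7 |

## 3 Two and three firms

Theorem 1(c) gives no numerical value for $\varepsilon_0$, which may depend on the market. In small markets we can show that the local threshold is also the global one, and say what replaces collusion beyond it.

**Theorem 2.** *Assume A1–A3, let $w_i=1$ for all $i$, and let $C_i'(0)$ be the same for all firms.*

*(a) If $n=2$, the process converges to $\mathbf q^*$ at every error rate $\varepsilon\in(0,1/2)$.*

*(b) If $n=3$, it converges to $\mathbf q^*$ for $0<\varepsilon<\varepsilon_3=(3-\sqrt3)/6$, and to the Cournot–Nash equilibrium $\mathbf q^N$ for $\varepsilon_3<\varepsilon<1/2$.*

**Proof.** Fix $\varepsilon$. Write $\bar Q$ for the common value of the $\bar Q_i$, and let

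$$\mathcal Z=\{\mathbf q:\ q_i\ge\zeta\text{ for all }i,\ Q\le\bar Q-\zeta\}$$

for small $\zeta>0$. Say that a firm is *outvoted* if $n=3$ and both rivals move against it. Steering for $O(\zeta/\delta)$ periods has probability at least $e^{-B\zeta/\delta}$, with $B$ independent of $\zeta$.

*Step 1: Reaching profitable quantities.* We claim that for small $\delta$, from every state, $\mathcal Z$ is reached in $O(1/\delta)$ periods with probability at least $e^{-B\zeta/\delta}$. The time bound may depend on $\zeta$, but $B$ does not. From $Q<\bar Q+\zeta$ we can steer into $\mathcal Z$, so it suffices to get there.

While $Q\ge\bar Q+\zeta$, price is below every marginal cost by a fixed margin. Also $s_iS\ge0$ unless $i$ is outvoted. By (4), a firm that has moved therefore intends to go down unless it was outvoted. There is $\xi\in(0,\zeta)$ such that a firm with $q_i\le2\xi$ intends to go down even then. Call such firms *small* and the others *large*. At least one firm is large.

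Take a smooth nondecreasing function $\chi$ with $\chi'=0$ on $[0,\xi/2]$ and $\chi'=1$ on $[\xi,\infty)$. Consider the expected change of $\sum_i\chi(q_i)$ in one period.

- A small firm contributes at most $O(\delta^2)$.
- A large firm that was outvoted contributes at most $\rho\delta$.
- Any other large firm contributes at most $-\rho\delta$ if it has moved, and at most $-\pi\delta$ if it has rested at the top of its grid.

Suppose that $n=2$ or that at least two firms are large. If one firm is outvoted, the other two have moved and are not outvoted. So the expected change is always at most $O(\delta^2)$, and it is at most $-c\delta$ after a period in which nobody is outvoted. Such a period has conditional probability at least $\min\{\varepsilon,\pi\}^n$, since all firms may try to go down.

By optional stopping and Markov's inequality, with probability at least $1/2$ one of two things happens within $O(1/\delta)$ periods. Either $Q<\bar Q+\zeta$, or $n=3$ and two firms, say 2 and 3, are small.

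In the second case, steer firms 2 and 3 to rest at zero and firm 1 down by $\zeta$. As long as they stay small and $Q\ge\bar Q+\zeta$, firms 2 and 3 follow independent copies of a walk with downward drift and rests at zero. This chain is positive recurrent and aperiodic. In its steady state, upward and downward moves have the same probability $m<1/2$. So the two firms move in the same direction with long-run frequency $2m^2<1/2$.

Firm 1 intends to go up only after such periods. By the law of large numbers, with probability tending to one as $\delta\to0$,

$$q_2^t,\ q_3^t=o(1),\qquad q_1^t\le q_1^0-\rho(1-4m^2)\,t\delta+o(1),$$

uniformly over any horizon of order $1/\delta$, until $Q<\bar Q+\zeta$. In particular, firm 1 stays away from the top of its grid. This proves the claim.

*Step 2: The case $a>1/2$.* Here $a=(1+\rho^2)/2$ for $n=2$ and $a=(1+3\rho^2)/4$ for $n=3$. For three firms, $a>1/2$ thus means $\rho^2>1/3$, or $\varepsilon<\varepsilon_3$. Choose $\bar v$ with $\max_{\mathcal Z}V<\bar v<\bar Q$. Then $\mathcal K=\{V\le\bar v\}$ is a compact subset of $(0,K)^n$.

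We first study a slightly *tilted* process. For each $\mathbf u$, shift a small probability $\gamma$ from the move $(1,\dots,1)$ to the move $(-1,\dots,-1)$. The probability of an aligned move is unchanged, and the first equation in (7) becomes $d_i'=\rho(1-2f_i)-2\gamma$.

Repeat the proof of Lemma 1 on $\mathcal K$, without overrides. Cases 1 and 3 did not use that $\mathcal K=\mathcal U$. They still give $v'\le-c$ for small $\gamma$, with $O(\kappa+\gamma)$ in place of $O(\kappa)$.

In Case 2, let $\nu_\pm$ be the frequencies of the intentions $\pm(1,\dots,1)$. For $n\le3$, any other intention vector produces an aligned move with probability $2^{1-n}(1-\rho^2)$, which equals $a-\rho^2$. By R2,

$$\nu_-\ge\alpha=2^{1-n}(1-\rho^2)+\rho^2(\nu_++\nu_-),\qquad\text{that is,}\qquad \nu_-\ge2^{1-n}+\frac{\rho^2}{1-\rho^2}\,\nu_+ .$$

For $n=2$ this gives $\nu_-\ge1/2$, so $\sum_i(1-2f_i)=2(\nu_+-\nu_-)\le0$. For $n=3$ it gives

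$$\sum_i(1-2f_i)\le3\nu_+-3\nu_-+(1-\nu_+-\nu_-)\le2\nu_+\,\frac{1-3\rho^2}{1-\rho^2}\le0 .$$

Hence $v'\le-2n\gamma$ in Case 2.

So for small $\gamma$ and a large block length $T$, the tilted process lowers $V$ in expectation by at least $\gamma T\delta/2$ per block while $Q^*+\eta/5<V\le\bar v$. Started in $\mathcal Z$, it leaves this range after at most $B/(\gamma\delta)$ periods in expectation. An exponential supermartingale as in (9) shows that it leaves at the top with probability $o(1)$. The event $A$ that $V\le Q^*+\eta/5$ is reached first, and within $4B/(\gamma\delta)$ periods, therefore has tilted probability at least $1/2$.

It remains to remove the tilt. Every move has true probability at least $\varepsilon^n$, so the relative entropy of the tilted process is at most $2\gamma^2/\varepsilon^n$ per period. For the stopped paths over this horizon, it totals some $\mathcal H\le B\gamma/\delta$, with $B$ independent of $\gamma$. Relative entropy cannot increase when we record only whether $A$ occurs, so

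$$\mathcal H\ge\tfrac12\ln\frac1{\Pr(A)}-\ln2 .$$

Thus $\Pr(A)\ge\frac14e^{-2B\gamma/\delta}$ for the true process.

Now take $\lambda$ and the block length from Step 4 of the proof of Theorem 1. Choose first $\zeta$ and then $\gamma$ small. By Step 1 and the bound on $\Pr(A)$, the hypothesis of Lemma 2 holds for small $\delta$. Hence the process converges to $\mathbf q^*$.

*Step 3: The case $n=3$, $a<1/2$.* Define $V$ with the frontiers $\psi_i^1$ in place of $\psi_i$. Then (6) holds with $\mathbf q^N$ in place of $\mathbf q^*$. Choose $\eta$ so that $\{V\le Q^N+\eta\}$ is interior.

In the interior, $s_iS$ equals $3$ after an aligned move, $-1$ if $i$ is outvoted, and $1$ otherwise. By (2) and (4), a firm with $\psi_i^1(q_i)>Q+B\delta$ intends to go down only after an aligned move. A firm with $\psi_i^1(q_i)<Q-B\delta$ intends to go up only after being outvoted. By (5), each of these events has frequency at most $a$. In the notation of Lemma 1,

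$$d_i'\ge\rho(1-2a)\ \text{ if }g_i>g_0,\qquad d_i'\le-\rho(1-2a)\ \text{ if }g_i<g_0 .$$

This settles Cases 1 and 2. In Case 3, $v'\ge-\kappa$ would give $d_i'\le B\kappa$ for the active firms. Some firm is inactive, so $v'=\sum_id_i'\le B\kappa-\rho(1-2a)$. This is a contradiction for small $\kappa$.

Lemma 1 therefore holds for this $V$ on every compact interior set. It yields (9), and the argument of Step 2, now without a tilt, yields the other hypothesis of Lemma 2. Hence the process converges to $\mathbf q^N$. ■

## 4 Conclusion

Trial & error learning does not need mistakes to vanish in order to sustain collusion. Near the collusive outcome, it needs all firms to move together more than half of the time. Two firms can always meet this requirement, while $n$ firms can tolerate an error rate of only about $(\ln2)/n$. In the triopolies of Theorem 2 the breakdown is abrupt: the long-run outcome jumps from the Pareto frontier to the Cournot–Nash equilibrium.

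This offers one reading of the laboratory evidence. HNO report that the rule predicts the direction of 80% of the choices in the experiment of Huck, Normann and Oechssler (1999), and yet output stayed far from the collusive level. An error rate of 20% is harmless for two firms, just below the threshold for three, and above it for four or more. That resembles the number effects found by Huck, Normann and Oechssler (2004b). The comparison is only suggestive, since subjects did not move in small fixed steps.

Two questions remain open. We have not treated the critical rate $\varepsilon=\varepsilon_n$. And outside the markets of Theorem 2, we have proved only local stability for error rates between $\varepsilon_0$ and the threshold.
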